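# Strong Consistency of a Plug-in Bandwidth: A Short Proof for the Distribution Function Case

Claude

*Autonomous unpublished manuscript*

## Summary

We give a short proof of the theorem of Atuncar, Bessegato & Duczmal (2003) that their estimator of $H=\int (F'')^2$, built from the empirical characteristic function, converges almost surely. We assume that the observations are i.i.d., that $H$ is finite and that the characteristic function has no real zero. These assumptions are weaker than the original ones. One second-moment calculation replaces the estimates that the original proof takes from Chiu (1991).

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent random variables with common distribution function $F$. Given a distribution function $W$ and a bandwidth $h>0$, the kernel estimator of $F$ is

$$\hat F_n(x)=\frac1n\sum_{j=1}^n W\left(\frac{x-X_j}{h}\right).$$

Its asymptotically optimal bandwidth depends on $F$ through $H=\int (F'')^2$, which must be estimated.

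For density estimation, Chiu (1991) estimated functionals of this kind by integrating the squared modulus of the empirical characteristic function, with a weight, up to the first frequency $\Lambda$ at which it falls to $c/n$. Atuncar, Bessegato & Duczmal (2003) applied this rule to $H$. Their main result, Proposition 3.3, is the strong consistency of the resulting estimator.

The difficulty is to control $\Lambda$, because the threshold $c/n$ has the same order as the sampling noise. The proof of Atuncar et al (2003), the only one we know, imports three estimates from Chiu (1991): a polynomial upper bound for $\Lambda$, a polynomial lower bound, and a bound for the noise that is uniform over frequencies in $[0,n]$. In the form quoted there, the bounds for $\Lambda$ hold with probability tending to one, which by itself does not give an almost sure conclusion.

We use none of these estimates. We show that the squared noise, averaged over a long interval of frequencies, is almost surely at most $(1+o(1))/n$. Since $c>1$, noise alone cannot stay above the threshold throughout that interval, and this bounds $\Lambda$. The same average then bounds the estimation error.

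The ingredients are classical. The martingale structure of degenerate U-statistics goes back to Hoeffding (1961), and Hall (1984) applied it to integrated squared errors. Giné & Mason (2004) obtained much finer almost sure results for such errors with deterministic bandwidths. Comparing an integrated spectrum with the noise level also underlies the cross-validation cutoffs of Chiu (1992) and Wu (1995). Duval & Kappus (2018) study a related crossing rule, with a logarithmic factor in the threshold that permits the use of Hoeffding's inequality. Our contribution is to reduce the theorem, with its constant $c$, to one elementary estimate.

Section 2 defines the estimator, Section 3 states the result and Section 4 applies it to three distributions. The proof is in the Appendix.

## 2. Bandwidth Selection

Let $W$ have a symmetric density with variance $k_2\in(0,\infty)$. The bandwidth that minimizes the usual approximation to the mean integrated squared error (Jones, 1990) is

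$$h_{opt}=\left\{\frac{\int W(z)[1-W(z)]\,dz}{k_2^2\,H\,n}\right\}^{1/3}. \tag{1}$$

Write $\varphi$ for the characteristic function of $F$. By Plancherel's theorem,

$$H=\frac1\pi\int_0^\infty\lambda^2|\varphi(\lambda)|^2\,d\lambda . \tag{2}$$

We take (2) as the definition of $H$. When it is finite, it equals $\int(F'')^2$, with $F''$ understood as a weak derivative. It is always positive, since $\varphi$ is continuous and $\varphi(0)=1$.

Let $\hat\varphi(\lambda)=n^{-1}\sum_{j=1}^n e^{i\lambda X_j}$ and fix $c>1$. The cutoff and the estimator of Atuncar et al (2003) are

$$\Lambda=\inf\left\{\lambda\ge0:\ |\hat\varphi(\lambda)|^2\le\frac cn\right\},\qquad \hat H=\frac1\pi\int_0^\Lambda\lambda^2\left[|\hat\varphi(\lambda)|^2-\frac1n\right]d\lambda, \tag{3}$$

where $\inf\emptyset=\infty$. The integrand is nonnegative on $[0,\Lambda)$, so $\hat H$ is always defined in $[0,\infty]$. Replacing $H$ by $\hat H$ in (1) gives the plug-in bandwidth $\hat h_{opt}$.

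## 3. Strong Consistency of $\hat H$

We impose two conditions.

**3.1** *The integral (2) is finite.*

**3.2** *$\varphi(\lambda)\neq0$ for every real $\lambda$.*

The proof uses two textbook facts.

**(a)** *Doob's inequality.* A square integrable martingale $U_1,\ldots,U_N$ satisfies $E\max_{m\le N}U_m^2\le4\,E\,U_N^2$.

**(b)** *Almost surely, $\hat\varphi\to\varphi$ uniformly on every bounded interval.* Indeed, the empirical distributions converge weakly with probability one by the Glivenko–Cantelli theorem, and weak convergence implies locally uniform convergence of characteristic functions. See Chung (1974), Sections 5.5 and 6.3, or Feuerverger & Mureika (1977).

**Proposition 3.1 (Strong Consistency of $\hat H$).** *Let the observations be i.i.d. and let $c>1$. If conditions 3.1 and 3.2 hold, then $\hat H\to H$ almost surely.*

This contains Proposition 3.3 of Atuncar et al (2003). Besides our condition 3.2, they assume that, for some positive constants with $K_1>6$,

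$$M_2|\lambda|^{-K_2}\le|\varphi(\lambda)|^2\le M_1|\lambda|^{-K_1}\quad\text{for all large }|\lambda|. \tag{4}$$

They also assume that the density has a bounded derivative and that $P(|X_1|>M)=O(M^{-1})$. The upper bound in (4) implies our condition 3.1 as soon as $K_1>3$. The lower bound, the bounded derivative and the tail condition are not needed.

From $\hat h_{opt}/h_{opt}=(H/\hat H)^{1/3}$ we obtain their Corollary 3.4 in ratio form.

**Corollary 3.2 (Strong Consistency of $\hat h_{opt}$).** *Under the assumptions of Proposition 3.1, $\hat h_{opt}/h_{opt}\to1$ almost surely.*

## 4. Application

Atuncar et al (2003) simulate from the $normal(0,1)$ and $gamma(2,1)$ distributions, and neither satisfies (4). For the first, $|\varphi(\lambda)|^2=e^{-\lambda^2}$ violates the lower bound. For the second, $|\varphi(\lambda)|^2=(1+\lambda^2)^{-2}$ forces $K_1\le4$. Both satisfy conditions 3.1 and 3.2, so $\hat H$ converges almost surely, to $1/(4\sqrt\pi)$ and $1/4$ respectively.

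The triangular density on $[-1,1]$ shows that condition 3.2 cannot simply be dropped. Here $H=2$ and $\varphi(\lambda)=4\sin^2(\lambda/2)/\lambda^2$ vanishes at $2\pi$. Thus $E|\hat\varphi(2\pi)|^2=1/n$, and Markov's inequality gives $P(\Lambda\le2\pi)\ge1-1/c$. On that event $\pi\hat H\le\int_0^{2\pi}\lambda^2|\hat\varphi|^2\,d\lambda$. By (b), this bound tends almost surely to $\int_0^{2\pi}\lambda^2|\varphi|^2\,d\lambda<\pi H$. Hence $\hat H$ does not converge to $H$ even in probability.

## Appendix

### Proof of Proposition 3.1

By condition 3.1 and $|\varphi|\le1$, the number $A=\int_{-\infty}^\infty|\varphi|^2\,d\lambda$ is finite. Fix $\epsilon>0$. For $k\ge1$ and $8^{k-1}<n\le8^k$, put $T=\epsilon2^k$, so that

$$\epsilon^3\le T^3/n\le8\epsilon^3. \tag{5}$$

Write $\langle u,v\rangle=T^{-1}\int_0^Tu\bar v\,d\lambda$ and $\|u\|^2=\langle u,u\rangle$.

**The average noise**

We claim that

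$$\limsup_{n\to\infty}\ n\|\hat\varphi-\varphi\|^2\le1\quad\text{almost surely}. \tag{6}$$

The functions $Y_j(\lambda)=e^{i\lambda X_j}-\varphi(\lambda)$ are independent, bounded and centred, and

$$n\|\hat\varphi-\varphi\|^2=\frac1n\sum_{j=1}^n\|Y_j\|^2+\frac2n\,U_{k,n},\qquad U_{k,m}=\sum_{1\le j<l\le m}\mathrm{Re}\,\langle Y_j,Y_l\rangle .$$

Since $\|Y_j\|\le1+\|\varphi\|\le1+\sqrt{A/T}$, the first term is at most $1+o(1)$.

For the second term, fix $k$, and hence $T$. Each summand of $U_{k,m}$ has mean zero in either of its two observations when the other is held fixed. Therefore the summands are orthogonal and $(U_{k,m})_{m\ge1}$ is a martingale. Since $E\,Y_1(s)\overline{Y_1(t)}=\varphi(s-t)-\varphi(s)\overline{\varphi(t)}$, Fubini's theorem gives

$$E|\langle Y_1,Y_2\rangle|^2=\frac1{T^2}\int_0^T\!\!\int_0^T\left|\varphi(s-t)-\varphi(s)\overline{\varphi(t)}\right|^2ds\,dt\le\frac{4A}{T},$$

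because the integrand is at most $2|\varphi(s-t)|^2+2|\varphi(s)|^2$. By (a),

$$E\max_{8^{k-1}<n\le8^k}\left(\frac{U_{k,n}}n\right)^2\le\frac{4}{8^{2k-2}}\binom{8^k}{2}\frac{4A}{T}\le\frac{512A}{\epsilon\,2^k}.$$

The sum of these maxima over $k$ has finite expectation, so they tend to zero almost surely. This proves (6).

**The upper bound for $\Lambda$**

Choose $\theta\in(0,1)$ with $c(1-\theta)>1$, and let $I$ be the indicator function of $[\theta T,T]$. By (5) and condition 3.1,

$$n\|I\varphi\|^2\le\frac{n}{\theta^2T^3}\int_{\theta T}^\infty\lambda^2|\varphi|^2\,d\lambda\to0 . \tag{7}$$

If $\Lambda>T$, then $n|\hat\varphi|^2>c$ throughout $[0,T]$, and so

$$\sqrt{c(1-\theta)}\le\sqrt n\,\|I\hat\varphi\|\le\sqrt n\,\|\hat\varphi-\varphi\|+\sqrt n\,\|I\varphi\| .$$

The left side is a constant greater than $1$. By (6) and (7), the right side almost surely has upper limit at most $1$. Hence, almost surely, $\Lambda\le T$ for all large $n$.

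**Convergence of $\hat H$**

Whenever $\Lambda\le T$,

$$R_n:=\frac{\Lambda^3}n+\int_0^\Lambda\lambda^2|\hat\varphi-\varphi|^2\,d\lambda\le\frac{T^3}n\left(1+n\|\hat\varphi-\varphi\|^2\right).$$

Thus (5) and (6) give $\limsup R_n\le16\epsilon^3$ almost surely. As $R_n$ does not depend on $\epsilon$, taking $\epsilon=1,1/2,1/3,\ldots$ shows that $R_n\to0$ almost surely. In particular, $\Lambda^3/n\to0$.

By condition 3.2 and continuity, $|\varphi|$ has a positive minimum on each interval $[0,L]$. So (b) implies that, almost surely, $|\hat\varphi|^2>c/n$ on $[0,L]$ for all large $n$. Hence $\Lambda\to\infty$ almost surely.

Finally, (3) gives $\int_0^\Lambda\lambda^2|\hat\varphi|^2\,d\lambda=\pi\hat H+\Lambda^3/(3n)$. By the triangle inequality in $L^2([0,\Lambda],\lambda^2d\lambda)$,

$$\left|\left(\pi\hat H+\frac{\Lambda^3}{3n}\right)^{1/2}-\left(\int_0^\Lambda\lambda^2|\varphi|^2\,d\lambda\right)^{1/2}\right|\le R_n^{1/2}\to0 .$$

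Since $\Lambda\to\infty$, the integral tends to $\pi H$. Since $\Lambda^3/n\to0$, it follows that $\hat H\to H$ almost surely. $\square$
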